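# The Trade-off Between Features and Margin for Sparse Halfspaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much margin can be bought with additional features when learning $r$-sparse halfspaces over $\{0,1\}^n$. Over the original variables the worst-case margin is $r^{-(1/2+o(1))r}$ (Håstad, 1994), while about $n^r$ features give margin $2^{-O(r)}$. We determine the curve between these two points. Every halfspace on $r$ variables is the sign of a degree-$d$ polynomial of weight $(r/d)^{r/2}(\log r)^{O(r)}$. Consequently, Winnow with $n^{o(r)}$ features learns all $r$-sparse halfspaces from $r^{o(r)}\log n$ examples. The construction rests on the reverse Minkowski theorem for lattices. We prove that the bound is optimal up to the factor $(\log r)^{O(r)}$, so the constant $1/2$ in the exponent is sharp. When $n\ge r^2$ and $n^d\ge 2^r$, it is optimal in the same sense among all feature spaces of size $O(n^d)$.

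## Background

Let $\mathcal H_r$ be the class of halfspaces $f:\{0,1\}^n\to\{-1,1\}$ with at most $r$ relevant variables. The standard tool for learning $\mathcal H_r$ from few examples is the Winnow algorithm (Littlestone, 1987). If the target has a representation of weight $W$ over $N$ features, then Winnow reaches error $\epsilon$ from $O(W^2\log N/\epsilon)$ examples, and its work per example is linear in $N$.

When the features are the variables themselves, weight $2^{O(r)}r^{r/2}$ always suffices (Muroga et al., 1961), and weight $r^{(1/2-o(1))r}$ is sometimes necessary (Håstad, 1994; Alon and Vu, 1997). For decision lists, Klivans and Servedio (2006) and Servedio et al. (2012) lowered the weight by using low-degree monomials as features. Klivans and Servedio also asked for analogues of their algorithms for general halfspaces.

In his note on the statistical query (SQ) complexity of $\mathcal H_r$, Feldman (2014, App. A) describes a barrier to this approach. Building on Goldmann et al. (1992) and Sherstov (2008), he concludes that it needs $n^{\Omega(r)}$ features or $2^{\Omega(r)}$ examples. For monomial features, Sherstov (2013, 2021) constructed halfspaces that need weight $2^{\Omega(r)}$ at every degree up to a constant fraction of $r$.

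This barrier is $2^{\Omega(r)}$, whereas the weight one starts from is $r^{\Theta(r)}$. At $r=\log n$, the example singled out in the note, this is the difference between polynomial and superpolynomial in $n$. We therefore ask: *what is the best margin that a given number of features can provide for all of $\mathcal H_r$?* In particular, can $n^{o(r)}$ features improve on Håstad's exponent at all? Branching on $o(r)$ of the variables leaves the weight at $r^{(1/2-o(1))r}$, and we know of no earlier construction that does better.

## Weight over a Feature Space

Throughout, $r\ge4$ and logarithms are to base 2.

**Definition 1** *Let $\Phi$ be a finite set of functions from $\{0,1\}^n$ to $[-1,1]$. The weight $W(f,\Phi)$ is the least value of $\sum_\phi|a_\phi|$ subject to $f(x)\sum_\phi a_\phi\phi(x)\ge1$ for all $x$, and is infinite if no such coefficients exist. We set*
$$W(n,r,N)=\inf_{|\Phi|\le N}\ \max_{f\in\mathcal H_r}W(f,\Phi).$$
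*For $f:\{0,1\}^r\to\{-1,1\}$, we let $\mathrm{range}_d(f)$ be the least $A$ such that some polynomial $p$ of degree at most $d$ satisfies $1\le f(x)p(x)\le A$ for all $x$.*

The inverse of $W(f,\Phi)$ is the $\ell_{\infty,1}$ margin that governs Winnow. By Möbius inversion and rounding, $\mathrm{range}_d(f)$ is within a factor $2^{O(r)}$ of the least total integer weight of a degree-$d$ polynomial whose sign is $f$.

Our main result is that raising the degree helps for every halfspace.

**Theorem 2** *There is an absolute constant $C$ such that, for all $1\le d\le r$, every halfspace $f$ on $\{0,1\}^r$ satisfies*
$$\mathrm{range}_d(f)\le (r/d)^{r/2}\,(C\log^2r)^r .$$

The proof (App. A) treats nested slabs around the separating hyperplane one at a time. The points of a slab are grouped into cosets of a subspace, chosen so that the quotient lattice has no dense sublattice. The reverse Minkowski theorem of Regev and Stephens-Davidowitz (2024) then shows that the cosets are sparse enough for bounded low-degree interpolation, so each coset can be handled separately. Moving to the next slab costs a ratio of determinants, and these ratios telescope.

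The bound is tight up to its polylogarithmic factor per variable.

**Theorem 3** *For every $d\ge1$ there is a halfspace $f$ on $\{0,1\}^r$ with*
$$\mathrm{range}_d(f)\ge (r/d)^{r/2}\,\big(2^{15}\lceil\log r\rceil^3\big)^{-r}.$$

The proof (App. B) is an induction over levels in the manner of Beigel (1994). A single level uses sums modulo $m$ with a unary carry, as in Goldmann et al. (1992) and Sherstov (2013, 2021). To go beyond $2^{O(r)}$, all levels share the same variables. We arrange this through the lines of an affine plane, which play the role of the disjoint recovery sets in batch codes (Ishai et al., 2004).

For $d=r^\alpha$ with fixed $\alpha\in[0,1)$, the two theorems show that the worst-case weight is $r^{(1-\alpha+o(1))r/2}$. Features other than monomials do no better (App. C).

**Theorem 4** *For $1\le d\le r\le n$, the monomials of degree at most $d$ witness*
$$W(n,r,2n^d)\le (r/d)^{r/2}(\log r)^{O(r)}.$$
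*If in addition $n\ge r^2$ and $n^d\ge2^r$, then*
$$W(n,r,2n^d)\ge (r/d)^{r/2}(\log r)^{-O(r)}.$$

The additional conditions hold for every $d$ when $r\le\log n$.

## Consequences for Learning

Following Feldman (2014), let SQ-DIM$(\mathcal H_r,\gamma)$ be the largest number of functions in $\mathcal H_r$ whose pairwise correlations, under some distribution, are at most $\gamma$ in absolute value. His note asks for trade-offs between $\gamma$ and this quantity. Theorem 4 supplies one (App. C).

**Corollary 5** *For every $1\le d\le r$ there is $M=(r/d)^r(\log r)^{O(r)}$ such that $\mathcal H_r$ is PAC learnable from $M\log n/\epsilon$ examples, with $n^{O(d)}$ arithmetic operations per example. Moreover, SQ-DIM$(\mathcal H_r,1/M)\le 2Mn^d$.*

Take $d=\lceil r/\log r\rceil$ and constant $\epsilon$. Then $n^{o(1)}$ examples and time $n^{o(r)}$ suffice whenever $r\to\infty$ and $r=o(\log n/\log\log\log n)$. Over the original variables, the margin bound gives $n^{o(1)}$ examples only for $r=o(\log n/\log\log n)$.

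In the other direction, let $r=\log n$ and let $C'$ be a large constant. Then every feature space of size $n^{r/\log^{C'}r}$ leaves some target with weight $n^{\omega(1)}$.

Our lower bounds concern margins and do not apply to arbitrary learning algorithms. Our results also say nothing about inverse-polynomial $\gamma$, the regime of Feldman's Problem 3. For margins, what remains is the polylogarithmic factor, which matters when $d$ is close to $r$.

**Problem 6** *Does every halfspace $f$ on $\{0,1\}^r$ satisfy $\mathrm{range}_d(f)\le 2^{O(r)}(r/d)^{r/2}$? In particular, does degree $r/100$ always allow weight $2^{O(r)}$?*

## Appendix A. Proof of Theorem 2

The determinant of a lattice is the volume of a fundamental cell within its span, and the zero lattice has determinant 1. We use two standard facts about a lattice $\Lambda$.

1. Only finitely many sublattices of $\Lambda$ have determinant below a given bound.
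2. Let $V$ be a subspace spanned by vectors of $\Lambda$. The projection of $\Lambda$ orthogonally to $V$ is a lattice. Each of its sublattices has finite index in the projection of some $\Lambda\cap U$, where $U\supseteq V$ is spanned by vectors of $\Lambda$. That projection has determinant $\det(\Lambda\cap U)/\det(\Lambda\cap V)$.

We also need the reverse Minkowski theorem.

**Theorem 7 (Regev and Stephens-Davidowitz, 2024)** *There is an absolute constant $C_0$ with the following property. Let $k\ge2$ and $\beta\ge C_0\log^2k$. If $Q$ is a lattice of rank at most $k$ whose sublattices all have determinant at least 1, then $\sum_{c\in Q}e^{-\beta\|c\|^2}\le3/2$.*

By Poisson summation, shifting a lattice cannot increase its Gaussian mass (see Banaszczyk, 1993). So under the same hypotheses,
$$\sum_{c\in Q}e^{-\beta\|y-c\|^2}\le\frac32\qquad\text{for every }y. \tag{1}$$

**Setup.** Put $k=r+1$ and identify the cube with $X=\{0,1\}^r\times\{1\}\subseteq\mathbb Z^k$. Write $f(x)=\mathsf{sign}(w\cdot x)$, where $w\cdot x\neq0$ on $X$. After a small perturbation of $w$ we may assume that $w\cdot x\ne0$ for all nonzero $x\in\mathbb Z^k$.

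Let $\beta=\lceil C_0\log^2k\rceil$. For $d<60\beta$ the theorem follows from the bound $\mathrm{range}_1(f)\le2^{O(r)}r^{r/2}$ of Muroga et al. (1961). Otherwise define
$$R=\Big\lfloor\sqrt{d/(60\beta)}\Big\rfloor,\qquad \sigma=\frac{\sqrt k}{R},\qquad \eta=\frac1{27\sqrt\beta}.$$
Then $R\ge1$ and $1\le\sigma\le\sqrt{240\beta k/d}$. Also $\|x\|/\sigma\le R$ on $X$.

Call a subspace $V\subseteq\mathbb R^k$ *rational* if it is spanned by integer vectors. For such $V$, let $w_V$ be the orthogonal projection of $w$ onto $V$, and put
$$\alpha(V)=\sigma\|w_V\|,\qquad \delta(V)=\sigma^{-\dim V}\det(\mathbb Z^k\cap V).$$
Sublattices of $\mathbb Z^k$ have determinant at least 1, so $\delta(V)\ge\sigma^{-k}$.

For a *scale* $s>0$, define the injective linear map $A_sx=(x/\sigma,\ w\cdot x/s)\in\mathbb R^{k+1}$. Its Gram operator on $V$ is $\sigma^{-2}I+s^{-2}w_Vw_V^{\mathsf T}$. Hence the lattice $A_s(\mathbb Z^k\cap V)$ has determinant
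$$\Delta_s(V)=\delta(V)\sqrt{1+\alpha(V)^2/s^2}.$$
We say that $V$ is *$s$-closed* if $\Delta_s(U)\ge\Delta_s(V)$ for every rational $U\supseteq V$. The following lemma handles one slab.

**Lemma 8** *Let $V$ be $s$-closed, and let $b>0$ satisfy $\alpha(V)\le b\le\eta s$. There is a polynomial $g$ of degree at most $d$ such that $|g|\le3$ on $X$ and*
$$f(x)g(x)\ge\tfrac13\min\{1,|w\cdot x|/b\}\qquad\text{for all }x\in X\text{ with }|w\cdot x|\le\eta s .$$

**Proof** Let $P$ be the orthogonal projection of $\mathbb R^{k+1}$ onto $(A_sV)^\perp$. Since $V$ is $s$-closed, all sublattices of $Q=PA_s\mathbb Z^k$ have determinant at least 1, and (1) applies. Define
$$c(x)=PA_sx,\qquad y(x)=P(x/\sigma,\,0).$$
For $x\in X$ we have $c(x)\in Q$ and
$$\|y(x)\|\le R,\qquad \|y(x)-c(x)\|\le|w\cdot x|/s. \tag{2}$$
Let $S=\{c(x):x\in X,\ |w\cdot x|\le\eta s\}$. If $S$ is empty, take $g=0$. By (2), both $S$ and $y(X)$ lie in the ball $\mathcal B$ of radius $3R/2$ around the origin.

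*Interpolation on $S$.* Consider the polynomial
$$K(y)=\Big(1-\frac{\|y\|^2}{9R^2}\Big)^{18\beta R^2+1}.$$
For $\|y\|\le3R$ it satisfies $0\le K(y)\le e^{-\beta\|y\|^2}$ and
$$\|\nabla K(y)\|\le5\beta\|y\|e^{-2\beta\|y\|^2}\le3\sqrt\beta\,e^{-\beta\|y\|^2}.$$
Let $\mathbf K(y)=(K(y-c))_{c\in S}$. Using (1), and integrating the gradient along a segment, we get for $y,y'\in\mathcal B$ that
$$\|\mathbf K(y)\|_1\le\tfrac32,\qquad \|\mathbf K(y)-\mathbf K(y')\|_1\le\tfrac92\sqrt\beta\,\|y-y'\|.$$

Let $G$ be the matrix with columns $\mathbf K(c)$ for $c\in S$. Its diagonal entries are 1, and the other entries of each column are nonnegative with sum at most $1/2$. So $G$ is invertible and $\|G^{-1}\|_{1\to1}\le2$. The vector of polynomials $L(y)=G^{-1}\mathbf K(y)$ equals the unit vector $e_c$ at each $c\in S$. On $\mathcal B$ it satisfies
$$\|L(y)\|_1\le3,\qquad\|L(y)-L(y')\|_1\le9\sqrt\beta\,\|y-y'\|. \tag{3}$$

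*One coset.* Define the odd polynomial
$$\psi(z)=\int_0^z\Big(1-\frac{t^2}{9R^2}\Big)^{9R^2}dt .$$
For $|t|\le3R$ the integrand lies between $\max\{0,1-t^2\}$ and $e^{-t^2}$. Therefore $\frac23\min\{1,z\}\le\psi(z)\le1$ for $0\le z\le3R$.

If $c(x)=c(x')$, then $x-x'\in V$. So the offset $o_c=(w-w_V)\cdot x$ depends only on $c=c(x)$. Also $|w_V\cdot x|\le\alpha(V)R\le bR$ on $X$. For $c\in S$ set
$$\psi_c(x)=\begin{cases}\psi\big((w_V\cdot x+o_c)/b\big)&\text{if }|o_c|\le2bR,\\ \mathsf{sign}(o_c)&\text{otherwise.}\end{cases}$$
Then $|\psi_c|\le1$ on all of $X$. If $x\in X$ and $c(x)=c$, then $w\cdot x=w_V\cdot x+o_c$, and in both cases
$$f(x)\psi_c(x)\ge\tfrac23\min\{1,|w\cdot x|/b\}. \tag{4}$$

*Combining the cosets.* Let
$$g(x)=\sum_{c\in S}L_c(y(x))\,\psi_c(x).$$
Its degree is at most $36\beta R^2+18R^2+3\le60\beta R^2\le d$. By (3), $|g|\le3$ on $X$. Now let $x\in X$ satisfy $|w\cdot x|\le\eta s$, and put $c=c(x)$. By (2), (3) and $b\le\eta s$,
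$$|g(x)-\psi_c(x)|\le\|L(y(x))-e_c\|_1\le\frac{|w\cdot x|}{3\eta s}\le\tfrac13\min\{1,|w\cdot x|/b\}.$$
Together with (4), this proves the lemma. ■

**Proof of Theorem 2** We first build a chain of closed subspaces. It resembles the canonical filtration of a lattice (Grayson, 1984), except that the metric changes with the scale.

*The chain.* Start with $V_0=\{0\}$. It is $s$-closed for all small $s$, because only finitely many rational $U\ne\{0\}$ have $\delta(U)<1$, and each of them has $\alpha(U)>0$.

Suppose $V_t$ is closed at some scale, and write $\alpha_t=\alpha(V_t)$. For rational $U\supseteq V_t$,
$$\frac{\Delta_s(U)}{\Delta_s(V_t)}=\frac{\delta(U)}{\delta(V_t)}\sqrt{\frac{s^2+\alpha(U)^2}{s^2+\alpha_t^2}}.$$
Since $\alpha(U)\ge\alpha_t$, this ratio is continuous and nonincreasing in $s$. It can fall below 1 only for the finitely many $U$ with $\delta(U)<\delta(V_t)$.

If $V_t$ is closed at every scale, stop and set $T=t$. Otherwise there is a largest scale $s_t$ at which $V_t$ is closed, and some rational $V_{t+1}\supsetneq V_t$ satisfies $\Delta_{s_t}(V_{t+1})=\Delta_{s_t}(V_t)$. The subspace $V_{t+1}$ is then also $s_t$-closed.

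The dimension grows at each step, so $T\le k$. We also have $s_0\le\dots\le s_{T-1}$. Choose $s_T$ larger than all of these, and so large that $\eta s_T\ge\alpha_T$ and $\eta s_T\ge\max_X|w\cdot x|$.

For $t<T$, the equality defining $V_{t+1}$ gives
$$F_t:=\sqrt{\frac{s_t^2+\alpha_{t+1}^2}{s_t^2+\alpha_t^2}}=\frac{\delta(V_t)}{\delta(V_{t+1})}.$$
Thus $F_t\ge1$ and $\prod_{t<T}F_t=1/\delta(V_T)\le\sigma^k$.

*Selecting slabs.* Call $t$ *good* if $\alpha_t\le\eta s_t$. Both $0$ and $T$ are good. For $t<T$,
$$F_t\ge\frac\eta{\sqrt2}\cdot\frac{\alpha_{t+1}}{\eta s_t}\ \text{ if $t$ is good},\qquad F_t\ge\frac\eta{\sqrt2}\cdot\frac{\alpha_{t+1}}{\alpha_t}\ \text{ otherwise}. \tag{5}$$
List the good indices as $0=t_0<\dots<t_J=T$, and let $h_j=\eta s_{t_j}$. For $j\ge1$ put
$$b_j=\max\{\alpha_{t_j},h_{j-1}\},\qquad \Gamma_j=b_j/h_{j-1}\ge1 .$$
Multiplying (5) over $t_{j-1}\le t<t_j$ gives $\alpha_{t_j}/h_{j-1}\le\prod_t(\sqrt2F_t/\eta)$. This product is also at least 1, so it bounds $\Gamma_j$. Hence
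$$\prod_{j=1}^J\Gamma_j\le(\sqrt2\,\sigma/\eta)^k. \tag{6}$$

*The polynomial.* Let $b_0=\min\{h_0,\min_X|w\cdot x|\}$ and $\Gamma_0=1$. For each $j$ we have $\alpha_{t_j}\le b_j\le h_j$, so Lemma 8 applied to $(V_{t_j},s_{t_j},b_j)$ gives a polynomial $g_j$. Define
$$p=\sum_{j=0}^Ja_jg_j,\qquad a_0=3,\quad a_j=20\,\Gamma_j\,a_{j-1}.$$

Given $x\in X$, let $j$ be the least index with $|w\cdot x|\le h_j$. Lemma 8 gives $f(x)g_j(x)\ge1/(3\Gamma_j)$, and $f(x)g_i(x)\ge0$ for $i>j$. If $j=0$, then $f(x)p(x)\ge1$. If $j\ge1$, then
$$f(x)p(x)\ge\frac{a_j}{3\Gamma_j}-3\sum_{i<j}a_i\ge\Big(\frac{20}3-\frac{60}{19}\Big)a_{j-1}\ge1 .$$
Finally, by (6),
$$|p(x)|\le4a_J\le12\,(20\sqrt2\,\sigma/\eta)^k=\Big(O(\beta)\sqrt{k/d}\Big)^k .$$
Since $k=r+1$ and $\beta=O(\log^2r)$, this is the claimed bound. ■

## Appendix B. Proof of Theorem 3

The notation here is independent of App. A.

**Parameters.** Let $\lambda=\lceil\log r\rceil$. We may assume $\sqrt{r/d}>2^{15}\lambda^3$, since otherwise the claimed bound is at most 1. By Bertrand's postulate there is a prime $q$ with
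$$\frac12\sqrt{\frac r{d\lambda(\lambda+5)}}\le q\le\sqrt{\frac r{d\lambda(\lambda+5)}}.$$
Set
$$g=\Big\lfloor\frac r{(\lambda+5)q^2}\Big\rfloor\ge d\lambda,\qquad\rho=\lambda g\ge d\lambda^2,\qquad R=\lfloor q/\lambda\rfloor .$$
Let $L$ be the largest integer with $2L\cdot2^L\le R$. Then $L<\lambda$, and the maximality of $L$ and $g$ gives
$$2^L\ge\frac q{4\lambda^2}\ge\frac{\sqrt{r/d}}{12\lambda^3}>2^{11},\qquad \rho q^2\ge\frac\lambda{\lambda+5}\cdot\frac g{g+1}\,r\ge\Big(1-\frac6\lambda\Big)r. \tag{7}$$
Fix a prime $m$ with $2^{(L-4)\rho}\le m\le2^{(L-3)\rho}$. Put $B=(2r+2)^d$, and note that $4B^3\le2^\rho$.

**Multipliers.** For $z_1,\dots,z_\rho\in\{0,\dots,m-1\}$ and $1\le a<m$, define
$$D_j(a)=\prod_{b=0}^{L-1}\cos^2\frac{\pi a2^bz_j}m=\Big|\,2^{-L}\sum_{y=0}^{2^L-1}e^{2\pi\mathbf i\,az_jy/m}\Big|^2 .$$
For uniformly random $z_j$ we have $\mathbf E[D_j(a)]=2^{-L}$, because $m\ge2^L$ is prime. Sum $\prod_{j\in J}D_j(a)$ over all $a$ and all $J\subseteq[\rho]$ of size $\rho-3d$. For independent $z_j$ this sum has expectation at most $m2^\rho2^{-L(\rho-3d)}\le2^{-\rho}$. Since $D_j(a)\le1$, we can fix $z_1,\dots,z_\rho$ so that
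$$\sum_{a=1}^{m-1}\prod_{j\in J}D_j(a)^L\le2^{-\rho L}\le\frac1m\qquad\text{whenever }|J|\ge\rho-3d. \tag{8}$$

**The halfspace.** The variables are arranged in $\rho$ *ordinary* columns, with multipliers $z_1,\dots,z_\rho$, and $2g$ *carry* columns, each with multiplier $z_j=-m$. Number the points of the plane $\mathbb F_q^2$ by $1,\dots,q^2$, and let $\Lambda=2dm$. Column $j$ contains the following variables.

- Each point $i$ has a variable of weight $-\Lambda^iz_j$.
- Each line $\ell$ in a fixed set of directions has a variable of weight $\sum_{i\in\ell}\Lambda^iz_j$. Ordinary columns use $R$ directions, and carry columns use $q$ directions.

There are $\rho(q^2+Rq)+4gq^2\le(\lambda+5)gq^2\le r$ such variables, and any others get weight 0. Let $w$ be the resulting weight vector and $f(x)=\mathsf{sign}(w\cdot x-1/2)$.

An *atom of level $i$* in column $j$ is the indicator vector of a line $\ell\ni i$ of that column together with the points of $\ell$ other than $i$. Its inner product with $w$ is $\Lambda^iz_j$. Two lines through $i$ meet only at $i$, so atoms of the same level have disjoint supports. Each level has $R$ atoms in every ordinary column and $q$ atoms in every carry column.

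**Induction over levels.** Let $p$ have degree at most $d$ and satisfy $fp\ge1$ on the cube. Let $M_i$ be the maximum of $|p(x)|$ over all sums $x$ of at most $d$ disjoint atoms of level at most $i$. In particular $M_0=|p(0)|\ge1$. We claim that
$$M_{i-1}\le\frac{4B^3}m\,M_i\qquad\text{for }1\le i\le q^2. \tag{9}$$
The claim proves the theorem. Indeed, $m/(4B^3)\ge2^{(L-5)\rho}$, so (7) gives
$$\max|p|\ge2^{(L-5)\rho q^2}\ge2^{(L-11)r}\ge\Big(\frac{\sqrt{r/d}}{2^{15}\lambda^3}\Big)^r .$$

To prove (9), let $x_0$ attain $M_{i-1}$. Its atoms lie in at most $d$ columns, and we call the other columns *free*.

In each free ordinary column, group atoms of level $i$ into disjoint bundles, with $2L$ bundles of $2^b$ atoms for each $b=0,\dots,L-1$. This uses fewer than $R$ atoms. Associate a Boolean variable with each bundle, and let $u$ be the vector of these variables. In the free carry columns choose $N=gq$ atoms of level $i$, and associate with them a vector $v\in\{0,1\}^N$.

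Let $x(u,v)$ be $x_0$ plus the bundles and atoms selected by $(u,v)$. It is a point of the cube, and
$$w\cdot x(u,v)=w\cdot x_0+\Lambda^i\big(Z(u)-m|v|\big).$$
Here $|v|$ is the Hamming weight, and the linear form $Z$ has coefficient $2^bz_j$ on each bundle of size $2^b$ in column $j$. We have $|w\cdot x_0-1/2|\le dm\Lambda^{i-1}+1/2<\Lambda^i$. Therefore
$$f(x(u,v))=\begin{cases}\mathsf{sign}(Z(u)-m|v|)&\text{if }Z(u)\ne m|v|,\\ f(x_0)&\text{otherwise.}\end{cases} \tag{10}$$

The multilinear polynomial $P(u,v)=p(x(u,v))$ has degree at most $d$, and its coefficients have absolute sum at most $H:=BM_i$. To see this, first give a separate variable to every atom involved, including those of $x_0$. The resulting polynomial has at most $(r+1)^d$ coefficients. By Möbius inversion, each is a signed sum of at most $2^d$ values bounded by $M_i$. Identifying variables, or setting them to 1, cannot increase the absolute sum.

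**Removing the carry.** We symmetrize over $v$ (Minsky and Papert, 1969). Form $\tilde P(u,t)$ from $P$ by replacing each product of $e$ variables from $v$ with
$$\prod_{j=0}^{e-1}\frac{t-j}{N-j}.$$
For integers $0\le t\le N$, the value $\tilde P(u,t)$ is the average of $P(u,v)$ over $|v|=t$. Since $N\ge2d$, each such product and its derivative are at most 1 in absolute value on $[-1,N]$.

For $s\in\{-1,0,1\}$ define
$$Q_s(u)=\tilde P\big(u,(Z(u)-s)/m\big),\qquad \omega_s(u)=m\cdot\mathbf 1[Z(u)\equiv s \ (\mathrm{mod}\ m)].$$
We have $0\le Z(u)\le(m-1)\rho R$ and $\rho R\le N$, so the second argument of $\tilde P$ lies in $[-1/m,N]$. Thus $Q_s$ has degree at most $d$, and on the cube
$$|Q_s|\le H,\qquad |Q_0-Q_s|\le H/m .$$
Also $Q_0(0)=p(x_0)$. Let $\zeta=f(x_0)$. By (10),
$$\zeta Q_0\ge0\ \text{ where }\omega_0\ne0,\qquad \zeta Q_{-\zeta}\le0\ \text{ where }\omega_{-\zeta}\ne0. \tag{11}$$

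**Equidistribution.** Let $u$ be uniform, and let $\chi_S(u)=(-1)^{\sum_{e\in S}u_e}$ with $|S|\le2d$. Expand
$$\omega_s=\sum_{a=0}^{m-1}e^{2\pi\mathbf i\,a(Z-s)/m}.$$
The term $a=0$ contributes $\mathbf E[\chi_S]$ to $\mathbf E[\omega_s\chi_S]$. Let $J$ be the set of free ordinary columns containing no variable of $S$, so that $|J|\ge\rho-3d$. By independence of the bits, a term $a\ne0$ contributes at most $\prod_{j\in J}D_j(a)^L$ in absolute value. By (8), every $F$ of degree at most $2d$ therefore satisfies
$$\big|\mathbf E[\omega_sF]-\mathbf E[F]\big|\le\|\hat F\|_1/m, \tag{12}$$
where $\|\hat F\|_1$ is the absolute sum of its Fourier coefficients.

We have $\|\hat Q_s\|_1\le BH$. Applying (11) and (12),
$$\mathbf E[\omega_0|Q_0|]\le\zeta\,\mathbf E[Q_0]+\frac{BH}m\le\zeta\,\mathbf E[Q_{-\zeta}]+\frac{2BH}m\le\zeta\,\mathbf E[\omega_{-\zeta}Q_{-\zeta}]+\frac{3BH}m\le\frac{3BH}m .$$

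Finally let $K=\sum_{|S|\le d}\chi_S$. Then $|K|\le B$ and $\mathbf E[KQ_0]=Q_0(0)$. The product $KQ_0$ has degree at most $2d$, and $\|\widehat{KQ_0}\|_1\le B^2H$. One more application of (12) gives
$$M_{i-1}=|Q_0(0)|\le B\,\mathbf E[\omega_0|Q_0|]+\frac{B^2H}m\le\frac{4B^2H}m .$$
This is (9). ■

## Appendix C. Proofs of Theorem 4 and Corollary 5

**Proof of Theorem 4** There are at most $2n^d$ multilinear monomials of degree at most $d$. If a multilinear polynomial is bounded by $A$ on $\{0,1\}^r$, then by Möbius inversion its coefficients have absolute sum at most $3^rA$. The upper bound now follows from Theorem 2.

The lower bound uses a primal form of the pattern matrix argument (Sherstov, 2011), which Gollakota et al. (2020) also apply to feature spaces. Let $|\Phi|\le2n^d$ and $d'=12d\lceil\log r\rceil$. A uniformly random set $V$ of $r$ variables contains a given set $T$ with probability at most $(r/n)^{|T|}\le n^{-|T|/2}$. By Parseval's identity, some $V$ satisfies
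$$\sum_{\phi\in\Phi}\ \sum_{T\subseteq V,\ |T|>d'}\hat\phi(T)^2\le2n^{d-d'/2}\le\tfrac14\,2^{-r}r^{-2r},$$
where the last step uses $n^d\ge2^r$.

Let $\phi_V$ be the average of $\phi$ over the variables outside $V$. By Cauchy–Schwarz, the part of its Fourier expansion above degree $d'$ is at most $r^{-r}/2$ in absolute value at every point.

Place on $V$ the halfspace $f$ that Theorem 3 provides for degree $d'$, and let $W=W(f,\Phi)\ge1$. We may assume $W\le r^r$. Averaging an optimal representation over the variables outside $V$ gives $F=\sum_\phi a_\phi\phi_V$ with $1\le fF\le W$. Deleting the part of $F$ above degree $d'$ changes it by at most $1/2$ at every point. Hence $\mathrm{range}_{d'}(f)\le2W+1\le3W$. Since $d'=O(d\log r)$, Theorem 3 gives the claimed bound. ■

**Proof of Corollary 5** Let $W$ be the upper bound in Theorem 4. Winnow over the monomials of degree at most $d$ uses $O(W^2d\log n/\epsilon)$ examples, which proves the first statement.

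For the second, fix a distribution and a family in $\mathcal H_r$ whose pairwise correlations are at most $1/(2W^2)$ in absolute value. Taking expectations in $f\sum_\phi a_\phi\phi\ge1$ shows that every member $f$ has $|\mathbf E[f\phi]|\ge1/W$ for one of the monomials $\phi$.

Suppose $t\ge1$ members share the same $\phi$. As in Feldman (2014, App. B), Cauchy–Schwarz applied to their signed sum gives
$$(t/W)^2\le t+\frac{t^2}{2W^2},$$
so $t\le2W^2$. The family therefore has at most $4W^2n^d$ members. Both statements now hold with $M$ equal to a large constant times $dW^2$. ■
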